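\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\se}{\mathfrak{se}(2)}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\title[Gait controllability from a single commutator]{Gait controllability from a single commutator}
\author{Claude}
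\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of the criterion of Gidoni, Morandotti, and Zoppello: a smooth locomotion system on a connected Lie group, with constant shape matrix, is gait controllable at every shape where the brackets of order at least two span the Lie algebra. The proof differentiates one commutator of flows and applies the Inverse Function Theorem. It uses no nested commutators and no theorem on orbits or holonomy. For their four length-changing swimmers, described by Resistive Force Theory, the criterion is then verified by one bracket computation, provided that the normal drag coefficient exceeds the tangential one. For growing links this restriction is not needed.
\end{abstract}

\maketitle

\section{Introduction}

A microscopic swimmer moves by changing its shape, and it gains nothing from a stroke that merely retraces itself. This is Purcell's Scallop Theorem \cite{Purcell}, which rules out locomotion for two rigid links joined by a hinge. It is natural to ask which further degrees of freedom allow such a swimmer to reach every position by a \emph{gait}, that is, by a deformation that ends at the shape where it began.

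Gidoni, Morandotti, and Zoppello \cite{GMZ} call this property \emph{gait controllability}. Their main result \cite[Theorem~2.10]{GMZ} concerns smooth systems whose shape velocity is a constant linear function of the controls. It states that gait controllability holds at a shape if the Lie brackets of order at least two span, at that shape, the Lie algebra of the connected group of positions. They apply it to two-link swimmers with stretching, sliding, growing, and telescopic links.

The proof in \cite{GMZ} associates a nested commutator of flows with each bracket, approximates the resulting displacement to leading order, and invokes the Orbit Theorem. The criterion can also be deduced from the Chow--Rashevskii Theorem \cite{Chow}, or from the theory of holonomy \cite{AS,KN,Ozeki}, whose role in control and locomotion goes back at least to \cite{KM,Lewis}. In each case, the passage from brackets to exact displacements is left to a substantial theorem.

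In this paper we make that passage directly. Perform some deformation, apply one control for a time $\eps$, undo the deformation, and undo the control. This is a gait, and its displacement is a smooth curve in $\eps$. The initial velocities of such curves span a vector space, and differentiating with respect to the deformation shows that this space contains all the brackets. The Inverse Function Theorem then finishes the proof. No individual bracket ever has to be realized by a motion.

The ingredients are classical. Transporting control fields by flows is the idea behind the work of Chow \cite{Chow} and Sussmann \cite{Sussmann}, and multiplying curves in a subgroup is a standard device in the construction of holonomy groups \cite[Appendix~4]{KN}. A commutator of the kind we use appears in the inductive step of \cite[Lemma~4.1]{GSZ}, with a nested commutator as the deformation. Our point is that, for gaits, a plain product of flows can take its place, and then neither that induction nor the construction of an orbit is needed.

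We also shorten the application to the swimmers. In \cite{GMZ}, each model requires its own three brackets and their determinant. We compute a single bracket, for all four models at once, at the shape where the links are folded onto each other. This gives total controllability whenever the ratio $\kappa$ of normal to tangential drag exceeds $1$, and for every $\kappa>0$ in the growing model. The range considered in \cite{GMZ} is $1<\kappa\leq2$, and $\kappa>0$ for growing links.

The paper is organized as follows. Section~\ref{sec:control} contains the criterion (Theorem~\ref{th:main}) and its complete proof, followed by two complements. Section~\ref{sec:mech} derives the equations of motion of the swimmers, and Section~\ref{sec:models} proves their controllability. Section~\ref{sec:disc} compares the proof with the earlier ones. Statements of \cite{GMZ} are numbered as in its arXiv version.

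\section{Gait controllability}\label{sec:control}

Let the shape $s$ vary in a smooth $n$-dimensional manifold $\cS$, and the position $g$ in a connected $d$-dimensional Lie group $G$ with identity $e$ and Lie algebra $\fg$. We consider the system
\begin{equation}\label{system}
\dot z=\sum_{i=1}^m u_iZ_i(z),\qquad z=(s,g),\qquad Z_i(s,g)=\bigl(F_i,\;g\,\xi_i(s)\bigr),
\end{equation}
where the maps $\xi_i\colon\cS\to\fg$ are of class $C^\infty$ and the controls are bounded and measurable. Throughout, the \emph{shape matrix} $F=(F_1|\cdots|F_m)$ is \emph{constant}. As in \cite[(2.5) and (2.10)]{GMZ}, this means that, in suitable coordinates near each shape, the $F_i$ are fixed vectors of $\R^n$; see also Remark~\ref{rem:const}.

\begin{definition}
System \eqref{system} is \emph{gait controllable at $s^\star\in\cS$} if it can be steered from $(s^\star,g^\circ)$ to $(s^\star,g^\bullet)$ for all $g^\circ,g^\bullet\in G$, and \emph{gait controllable} if this holds at every $s^\star$. It is \emph{totally controllable} if it can be steered from any state to any other.
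\end{definition}

For $k\geq2$, let $\fh_k(s)\subseteq\fg$ be the span of the $\fg$-components, at $(s,e)$, of the brackets
\begin{equation}\label{brackets}
[Z_{i_1},[Z_{i_2},\dots,[Z_{i_{k-1}},Z_{i_k}]\dots]],\qquad i_1,\dots,i_k\in\{1,\dots,m\},
\end{equation}
and set $\fh(s)=\fh_2(s)+\fh_3(s)+\cdots$. The sum need not be direct. The following is \cite[Theorem~2.10]{GMZ}, with some additional information on the controls.

\begin{theorem}\label{th:main}
Let the $\xi_i$ be smooth, $F$ constant, and $G$ connected. If $\fh(s^\star)=\fg$, then system \eqref{system} is gait controllable at $s^\star$. In particular, it is gait controllable if $\fh(s)=\fg$ for every $s\in\cS$.

Moreover, the controls can be chosen piecewise constant, with values in $\{\pm\be_1,\dots,\pm\be_m\}$, and such that the shape stays in any prescribed neighborhood of $s^\star$.
\end{theorem}

We denote by $\Phi_i^t$ the local flow of $Z_i$, and by $\phi^*Y=(D\phi)^{-1}(Y\circ\phi)$ the pull-back of a vector field $Y$ by a local diffeomorphism $\phi$. The only fact about brackets that the proof uses is their definition as Lie derivatives,
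\begin{equation}\label{lie}
[Z_i,Y]=\frac{\de}{\de t}\Big|_{t=0}(\Phi_i^t)^*Y .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Replace $\cS$ by a small coordinate neighborhood of $s^\star$ on which $F$ is constant, and allow only piecewise constant controls with values $\pm\be_i$. Put $z^\star=(s^\star,e)$ and
\[
\Gamma=\{\gamma\in G:\ z^\star\text{ can be steered to }(s^\star,\gamma)\}.
\]
A control that steers $z^\star$ to $(s^\star,\gamma)$ also steers $(s^\star,g)$ to $(s^\star,g\gamma)$. Since trajectories can be concatenated and run backwards, $\Gamma$ is a subgroup of $G$, and we have to show that $\Gamma=G$. Let $V\subseteq\fg$ be the span of the velocities $c'(0)$ of all smooth curves $c$ in $G$ that take values in $\Gamma$ and satisfy $c(0)=e$.

Fix $k\geq2$ and indices $i_1,\dots,i_k$. For small $t\in\R^{k-1}$, set $\phi_t=\Phi_{i_{k-1}}^{t_{k-1}}\circ\dots\circ\Phi_{i_1}^{t_1}$. Each $\Phi_i^\tau$ translates the shape by $\tau F_i$, and translations commute. Hence, for small $\eps$,
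\begin{equation}\label{gait}
\Phi_{i_k}^{-\eps}\circ\phi_t^{-1}\circ\Phi_{i_k}^{\eps}\circ\phi_t\,(z^\star)=\bigl(s^\star,c_t(\eps)\bigr),
\end{equation}
where $c_t$ is a smooth curve with values in $\Gamma$ and $c_t(0)=e$. Differentiating at $\eps=0$ gives
\begin{equation}\label{velocity}
(\phi_t^*Z_{i_k})(z^\star)-Z_{i_k}(z^\star)=\bigl(0,c_t'(0)\bigr)\in\{0\}\times V .
\end{equation}
A smooth function of $t$ with values in the linear subspace $\{0\}\times V$ has all its derivatives in that subspace. Since $\phi_t^*=(\Phi_{i_1}^{t_1})^*\cdots(\Phi_{i_{k-1}}^{t_{k-1}})^*$, formula \eqref{lie} shows that the derivative $\partial_{t_1}\cdots\partial_{t_{k-1}}$ of \eqref{velocity} at $t=0$ is the bracket \eqref{brackets} at $z^\star$. Thus $\fh(s^\star)\subseteq V$, and so $V=\fg$.

We can therefore choose curves $b_1,\dots,b_d$ as in the definition of $V$ whose initial velocities form a basis of $\fg$. The map
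\[
(\eps_1,\dots,\eps_d)\mapsto b_1(\eps_1)\cdots b_d(\eps_d)
\]
takes values in $\Gamma$ and has invertible differential at $0$. By the Inverse Function Theorem, $\Gamma$ contains a neighborhood of $e$. Its cosets are then open, and the connectedness of $G$ yields $\Gamma=G$.
\end{proof}

\begin{remark}\label{rem:const}
The constancy of $F$ served only to close the shape path in \eqref{gait}. The same proof therefore works whenever the $F_i$ are commuting vector fields on $\cS$, since their local flows then commute. Constancy with respect to a non-commuting frame would not be enough. For instance, take $\cS=G=\mathrm{SO}(3)$ and $Z_i=(sE_i,gE_i)$, with $E_1,E_2,E_3$ a basis of $\fg$. Then $\fh_2(s)=\fg$, but $gs^{-1}$ is conserved, so no gait changes the position.
\end{remark}

The two statements that close this section are needed only for the swimmers. The first is \cite[Corollary~2.12]{GMZ}.

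\begin{corollary}\label{cor:total}
In the setting of Theorem~\ref{th:main}, suppose that $\cS$ is connected, that $F$ has rank $n$, and that $\fh(s^\star)=\fg$ for some $s^\star$. Then system \eqref{system} is totally controllable.
\end{corollary}

\begin{proof}
Two shapes in a convex coordinate neighborhood are joined by a constant control, and the equation for $g$ can be solved along any such segment. As $\cS$ is connected, every state can be steered to a state with shape $s^\star$. Do this for both the initial and the target state, join the two resulting states by Theorem~\ref{th:main}, and run the trajectory from the target backwards.
\end{proof}

The second is a form of the classical invariance of the bracket algebra along trajectories of analytic systems \cite{Nagano,Ozeki}; compare \cite[Lemma~2.2]{CGM} in the context of swimming. Its proof uses the identity
\begin{equation}\label{formula}
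\bigl[(f,g\alpha),(f',g\beta)\bigr]=\bigl(0,\;g\,(\partial_f\beta-\partial_{f'}\alpha+[\alpha,\beta])\bigr),
\end{equation}
valid for constant vectors $f,f'\in\R^n$ and smooth maps $\alpha,\beta\colon\cS\to\fg$.

\begin{proposition}\label{prop:transport}
Let $\cS\subseteq\R^n$ be open, $F$ constant, and the $\xi_i$ real analytic. Then each $\fh(s)$ is a Lie subalgebra of $\fg$. If a constant control steers $(s_0,e)$ to $(s_1,g_1)$, then $\Ad_{g_1}\fh(s_1)\subseteq\fh(s_0)$.
\end{proposition}

\begin{proof}
By \eqref{formula}, every real linear combination of the brackets \eqref{brackets}, $k\geq2$, has the form $(0,g\beta(s))$ with $\beta$ analytic. Let $\cB$ be the space of these maps $\beta$, so that $\fh(s)=\{\beta(s):\beta\in\cB\}$. By the Jacobi identity, the span of the fields \eqref{brackets} is closed under brackets. By \eqref{formula} with $f=f'=0$, the space $\cB$ is then closed under the pointwise bracket of $\fg$. This proves the first claim.

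Along a trajectory $(s(t),g(t))$ with constant control $u$, we have
\[
\frac{\de}{\de t}\Ad_{g(t)}\beta(s(t))=\Ad_{g(t)}(D_u\beta)(s(t)),\qquad D_u\beta=\partial_{Fu}\beta+\sum_iu_i[\xi_i,\beta],
\]
and $D_u\cB\subseteq\cB$ by \eqref{formula}. Hence all the Taylor coefficients of $\Ad_{g(t)}\beta(s(t))$ at $t=0$ lie in $\fh(s_0)$. This function is analytic, because $s(t)$ is affine and $\Ad_{g(t)}$ solves a linear equation with analytic coefficients. It therefore stays in $\fh(s_0)$.
\end{proof}

\section{General framework: the two-link swimmer}\label{sec:mech}

The swimmers of \cite{GMZ} are planar and consist of two straight links, labeled $+$ and $-$, with lengths $\ell^\pm$ and opening angle $2\sigma\in(0,2\pi)$. The position $g\in\mathrm{SE}(2)$ is that of the frame with origin at the hinge and first axis along the bisector. In this frame, the tangents and normals to the links are
\[
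\bt^\pm=(\cos\sigma,\pm\sin\sigma),\qquad \bn^\pm=(\mp\sin\sigma,\cos\sigma).
\]
Write $g^{-1}\dot g=(\bv,\omega)$, where $\bv=(v_1,v_2)$ is the velocity of the hinge and $\omega$ is the angular velocity of the frame. The material point of a link at distance $r$ from the hinge has velocity
\[
\bv+w^\pm(r)\,\bt^\pm+r(\omega\pm\dot\sigma)\,\bn^\pm .
\]
The axial velocity $w^\pm$ depends on the mechanism that changes the length. In all four models, $\int_0^{\ell^\pm}w^\pm\,\de r=\mu(\ell^\pm)\dot\ell^\pm$, with the following data, where $L>0$ is fixed.
\[
\begin{array}{l|c|c|l}
\text{links}&w(r)&\mu(\ell)&\text{admissible lengths}\\ \hline
\text{stretching}&r\dot\ell/\ell&\ell/2&\ell^\pm>0\\
\text{sliding}&\dot\ell&\ell&\ell^\pm>0,\ \ \ell^++\ell^-=L\\
\text{growing}&0&0&\ell^\pm>0\\
\text{telescopic}&\dot\ell\,\mathbf 1_{\{r>L\}}&\ell-L&\ell^\pm>L
\end{array}
\]
We shall use that $\mu$ is analytic and that $0\leq\mu(\ell)\leq\ell$.

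In Resistive Force Theory \cite{GH}, the drag per unit length is obtained by multiplying the tangential and normal velocities by positive constants $C_\parallel$ and $C_\perp$. Put $\kappa=C_\perp/C_\parallel$. Integrating along the links, the vanishing of the total force and of the total torque about the hinge reads
\begin{subequations}\label{balance}
\begin{align}
\sum_\pm\Bigl[\ell^\pm(\bv\cdot\bt^\pm)\bt^\pm+\kappa\Bigl(\ell^\pm\bv\cdot\bn^\pm+\tfrac12(\ell^\pm)^2\omega\Bigr)\bn^\pm\Bigr]
&=-\sum_\pm\Bigl[\mu(\ell^\pm)\dot\ell^\pm\bt^\pm\pm\tfrac\kappa2(\ell^\pm)^2\dot\sigma\,\bn^\pm\Bigr],\\
\kappa\sum_\pm\Bigl[\tfrac12(\ell^\pm)^2\bv\cdot\bn^\pm+\tfrac13(\ell^\pm)^3\omega\Bigr]
&=-\tfrac\kappa3\bigl((\ell^+)^3-(\ell^-)^3\bigr)\dot\sigma .
\end{align}
\end{subequations}

\begin{remark}
The parameters of \cite{GMZ} are, in the order of the table, $\gamma^\pm=\ell^\pm$, $a=-\ell^+$, $b^\pm=\ell^\pm$, and $\widehat a^\pm=L-\ell^\pm$. Equations \eqref{balance} follow from the parametrizations and balance laws of that paper. Some of the coefficients displayed in its Sections~4.2--4.4 differ from them; for example, the negative number $a$ appears in place of the length $-a$. Our statements refer to \eqref{balance}.
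\end{remark}

\subsection{The equations as a control system}
The left-hand side of \eqref{balance} is the resistance matrix applied to $(\bv,\omega)$. Its quadratic form
\[
\sum_\pm\int_0^{\ell^\pm}\bigl[(\bv\cdot\bt^\pm)^2+\kappa(\bv\cdot\bn^\pm+r\omega)^2\bigr]\de r
\]
is positive definite for \emph{every} real $\sigma$. Take as controls the rates of $\sigma$ and of the independent lengths. Solving \eqref{balance} then gives a system \eqref{system} with $F$ the identity matrix, which is analytic on the convex set $\R\times\Lambda$, where $\Lambda$ is the set of admissible lengths. The physical shape space is $(0,\pi)\times\Lambda$, but Proposition~\ref{prop:transport} allows us to compute outside it.

An element $(\bv,\omega)\in\se$ represents the velocity field $\bx\mapsto\bv+\omega\bx^\perp$. If $\omega\neq0$, we call it a \emph{rotation}, and the unique zero of this field its \emph{center}. The map $\Ad_g$ takes a rotation with center $\bx$ to one with center $g\bx$.

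\emph{A subalgebra of $\se$ that contains two rotations with different centers is the whole of $\se$.} Indeed, normalize both to $\omega=1$. Their difference is a translation $(\boldsymbol a,0)$ with $\boldsymbol a\neq0$, and the bracket of either rotation with it is $(\boldsymbol a^\perp,0)$.

\section{The four models of swimmers}\label{sec:models}

The next result covers the four controllability theorems of \cite[Section~4]{GMZ}.

\begin{theorem}\label{th:swimmers}
Consider system \eqref{balance}, with $\kappa>1$ for stretching, sliding, or telescopic links, and with $\kappa>0$ for growing links. Then $\fh(s)=\se$ at every shape. The swimmer is gait controllable and totally controllable, also when its shape is confined to any nonempty connected open subset of $(0,\pi)\times\Lambda$.
\end{theorem}

\begin{proof}
It is enough to prove that $\fh(s_0)=\se$ at one point $s_0\in\R\times\Lambda$. Proposition~\ref{prop:transport}, applied to the segment from $s$ to $s_0$, then gives $\fh(s)=\se$ for all $s$, and Theorem~\ref{th:main} and Corollary~\ref{cor:total} give the rest.

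Choose $\ell$ with $(\ell,\ell)\in\Lambda$, and put $\nu=\mu(\ell)/\ell\in[0,1]$. Let $s_0$ be the folded shape $\sigma=0$, $\ell^\pm=\ell$. We look for two rotations in $\fh(s_0)$ with different centers.

\emph{The first rotation.} Consider the deformations $\ell^\pm=\ell(1\pm\delta)$, which are admissible in all four models for small $\delta$, and write $(\bv,\omega)=\xi_\sigma\dot\sigma+\xi_\delta\dot\delta$. At $\sigma=\delta=0$ the right-hand side of \eqref{balance} vanishes, so $\xi_\sigma=\xi_\delta=0$ there. To first order in $(\sigma,\delta)$, we may thus freeze the resistance matrix at $s_0$, and \eqref{balance} becomes
\[
\frac{2v_1}\ell=\kappa\sigma\dot\sigma-2\mu'(\ell)\delta\dot\delta,\qquad
\frac{2v_2}\ell+\omega=-2\delta\dot\sigma-\frac{2\nu}\kappa\sigma\dot\delta,\qquad
\frac{v_2}\ell+\frac23\omega=-2\delta\dot\sigma .
\]
By \eqref{formula}, $\fh_2(s_0)$ contains $\partial_\sigma\xi_\delta-\partial_\delta\xi_\sigma$ evaluated at $s_0$. This element solves the three equations above with $\sigma\dot\delta$ replaced by $1$, $\delta\dot\sigma$ by $-1$, and the other two products by $0$. Hence it is given by
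\[
v_1=0,\qquad v_2=-2\ell\Bigl(1+\frac{2\nu}\kappa\Bigr),\qquad \omega=6\Bigl(1+\frac\nu\kappa\Bigr).
\]
It is a rotation with center $(p,0)$, where
\begin{equation}\label{center}
p=-\frac{v_2}{\omega}=\ell\,\frac{\kappa+2\nu}{3(\kappa+\nu)} .
\end{equation}

\emph{The second rotation, for $\kappa>1$.} Replacing $\sigma$ by $\sigma+\pi$ reverses $\bt^\pm$ and $\bn^\pm$, and so turns the solution $(\bv,\omega)$ of \eqref{balance} into $(-\bv,\omega)$. This is the adjoint action of the half-turn about the hinge. At the shape $s_1$ given by $\sigma=\pi$, $\ell^\pm=\ell$, the same bracket is therefore a rotation with center $(-p,0)$.

Now go from $s_0$ to $s_1$ with $\dot\sigma=1$ and $\ell^\pm\equiv\ell$. Substitution in \eqref{balance} gives
\[
v_2=\omega=0,\qquad v_1=\frac{\kappa\ell\sin\sigma}{2(\cos^2\sigma+\kappa\sin^2\sigma)} .
\]
The swimmer translates by $(D,0)$, where, since $\kappa>1$,
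\[
D=\int_0^\pi v_1\,\de\sigma>\frac\ell2\int_0^\pi\sin\sigma\,\de\sigma=\ell .
\]
By Proposition~\ref{prop:transport}, $\fh(s_0)$ contains a rotation with center $(D-p,0)$. Since $\nu\leq\kappa$, formula \eqref{center} gives $2p\leq\ell<D$. The two centers are thus different.

\emph{The second rotation, for growing links and any $\kappa>0$.} Here $\nu=0$, so $p=\ell/3$. Keep $\sigma=0$ and let both links grow from $\ell$ to $\ell'>\ell$. The right-hand side of \eqref{balance} vanishes, so the position does not change. By \eqref{center} and Proposition~\ref{prop:transport}, $\fh(s_0)$ contains a rotation with center $(\ell'/3,0)\neq(\ell/3,0)$.

In both cases the subalgebra $\fh(s_0)$ contains two rotations with different centers, and so equals $\se$.
\end{proof}

\begin{remark}
The value $\kappa=1$ must be excluded for sliding links. The total force is then proportional to the velocity of the centroid of the wire, which consequently never moves. In the proof, this is the case $D=\ell=2p$, in which the two centers coincide.
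\end{remark}

\section{Discussion}\label{sec:disc}

We conclude by listing what the other routes to Theorem~\ref{th:main} require once they are written out in full.

The route through \emph{nested commutators} is the one of \cite{GMZ}, and of the proofs of the Chow--Rashevskii Theorem in \cite[Lemma~2.1]{Jean} and \cite{GSZ}. A bracket of order $k$ is represented by $3\cdot2^{k-1}-2$ flows, and an inductive Taylor expansion identifies the leading term. To turn this term into a first derivative, \cite{GSZ,Jean} reparametrize time by $k$-th roots, whereas \cite{GMZ} appeals to the Orbit Theorem. The gait \eqref{gait} has $2k$ flows, is smooth in all its parameters, and enters only through the exact identity \eqref{velocity}.

\emph{Krener's argument} \cite{Krener}, recalled in \cite[Remark~3.10]{KST}, also avoids Taylor expansions. To apply it here, one restricts the system to $(s^\star+\operatorname{im}F)\times G$ and extends the rank condition to a neighborhood. One then builds reachable submanifolds of increasing dimension, using that tangency to a submanifold is inherited by brackets, and finally reverses a trajectory to return to $s^\star$. Our curves lie over $s^\star$ from the start, and no submanifold is constructed.

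The routes through \emph{orbits} \cite{Sussmann} and \emph{holonomy} \cite{AS,KN,Ozeki} first endow the reachable set, or the group $\Gamma$, with a manifold structure, and then identify its tangent space. We need only that $\Gamma$ is an abstract subgroup and that $V$ is a vector space; the proof does not even use that $V$ is a Lie algebra.

These longer arguments yield more than controllability, such as distance estimates or a description of the reachable set when the bracket condition fails. The proof given here provides neither, and it does not say which values of $t$ in \eqref{gait} produce a basis of velocities. None of this is needed for Theorem~\ref{th:main}.

\end{document}
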